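# Linear sampling rates for the knowledge gradient with non-parametric beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract** The knowledge gradient with non-parametric estimation (KGNP) of Barut and Powell combines kernel estimators using their inverse estimated mean square errors. Its convergence theorem states that every alternative is measured infinitely often, provided one kernel is everywhere positive. We prove that, almost surely, the unmodified policy gives every alternative a positive fraction of the measurements. No support condition is needed. We use a dominance condition, which holds whenever the noise variance is constant and each kernel peaks at its center. For arbitrary nonnegative kernels and variances, we show that once every alternative has been measured, at most one at a time can have a vanishing share. We also show that the expected opportunity cost can decay almost as slowly as $n^{-1/2}$.

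**Keywords** Ranking and selection · Knowledge gradient · Kernel estimation · Sampling rates

## 1 Introduction

We study how a sequential policy divides its effort when it searches for the largest of finitely many unknown values using noisy measurements. When nearby alternatives have similar values, as in the tuning of a simulator, it is natural to pool their measurements. The KGNP policy of Barut and Powell [1] does this with a dictionary of kernels. Theorem 1 of [1] states that KGNP measures each alternative infinitely often if some kernel is positive on all pairs of alternatives. It gives no rate.

The knowledge gradient goes back to [7]. Consistency is proved in [5] for independent normal beliefs and in [6] for correlated ones, and [2, 4] give general criteria for Bayesian policies. The closest relative of KGNP is the hierarchical policy of [10], which is also shown to measure every alternative infinitely often.

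Sharper results are available for independent beliefs. Ryzhov [11] derives the limiting sampling ratios, which are all positive. Li and Gao [8] give finite-time versions, and [12] modifies the policy to improve its rate. These analyses use the fact that the precision of a belief grows only when that alternative is measured. We know of no earlier sampling rate for KGNP.

KGNP lacks this property. If a kernel average happens to agree with the estimate at a rarely measured alternative, the estimated bias vanishes and the alternative inherits the precision of its neighbors. Lemma 3 of [1] dismisses this event on the ground that two continuous random variables coincide with probability zero. That inference is not valid. The weights in the kernel average are chosen by the policy, so the two variables are dependent, and the cluster points of the average could fill an interval. Our proofs do not use this lemma.

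We make three contributions. (1) We strengthen "infinitely often" to "a positive fraction of the time" and remove the support condition. This holds under Assumption 1 below, and without it when there are at most four alternatives. (2) For all other nonnegative kernels and variances, we prove the same up to one exceptional alternative, once each has been measured. We do not rule out this exception for the original policy, but a small change in the bias estimate removes it. (3) We show that these almost sure rates do not imply exponential decay of the expected opportunity cost.

The proof uses the Gaussian tail comparison of [11] and a fluid limit of the kind used for queueing networks [3]. Its main step shows that neglecting an alternative would force one more algebraic equation than the sampling frequencies can satisfy. The rank computation in that step was suggested by Lovász's work on generic hyperplane sections [9], and we prove it directly.

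Sections 2–4 give the model, the estimator and the policy. Section 5 contains the main theorem, Sect. 6 the slow example and Sect. 7 the modified policy. Section 8 concludes, and Sect. 9 holds the deferred proofs.

## 2 Model

Let $\mathcal X$ be a set of $M\ge2$ alternatives. The vector $\mu=(\mu_x)$ of true values has a density on $\mathbb R^M$, for example a nondegenerate normal one. The $j$th measurement of $x$ returns $\mu_x+\varepsilon_{x,j}$. The errors $\varepsilon_{x,j}\sim\mathcal N(0,\lambda_x)$ are independent of each other and of $\mu$, and $\lambda_x=\sigma_x^2>0$ is known.

We write $x^n$ for the alternative measured at time $n$, and $N_x^n$ for the number of measurements of $x$ before time $n$. Given fixed prior means $\theta_x^0$ and precisions $\beta_x^0>0$, the base estimates are

$$\beta_x^n=\beta_x^0+\frac{N_x^n}{\lambda_x},\qquad \theta_x^n=\frac1{\beta_x^n}\Big(\beta_x^0\theta_x^0+\frac1{\lambda_x}\sum_{j\le N_x^n}(\mu_x+\varepsilon_{x,j})\Big).$$

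We omit time indices when they are clear. Positive constants $c,C$ may change from line to line. Except in Proposition 1 and its proof, they may depend on the sample path.

## 3 Estimation of $\mu_x$

Let $K_0(x,y)=1_{\{x=y\}}$, and let $K_1,\dots,K_k$ be nonnegative kernels with no zero row. They need not be symmetric. Following [1, Sect. 3.1], put $A_x^i=\sum_y\beta_yK_i(x,y)$. The $i$th estimate, its variance and its estimated squared bias are

$$\mu_x^i=\frac{\sum_y\beta_yK_i(x,y)\theta_y}{A_x^i},\qquad V_x^i=\frac{\sum_y\beta_yK_i(x,y)^2}{(A_x^i)^2},\qquad \nu_x^i=(\mu_x^i-\theta_x)^2 .$$

The aggregate estimate $\hat\mu_x$ and its precision $P_x$ are given by

$$\tau_x^i=\frac1{V_x^i+\nu_x^i},\qquad P_x=\sum_{i=0}^k\tau_x^i,\qquad w_x^i=\frac{\tau_x^i}{P_x},\qquad \hat\mu_x=\sum_{i=0}^kw_x^i\mu_x^i .$$

Note that $P_x\ge\tau_x^0=\beta_x$. Since $\tau_x^i\nu_x^i\le1$ and $\nu_x^0=0$, the Cauchy–Schwarz inequality gives

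$$\sum_iw_x^i|\mu_x^i-\theta_x|\le\sqrt{k/P_x}.\tag{1}$$

We can also write $\hat\mu_x=\sum_yp_{xy}\theta_y$, with the stochastic matrix

$$p_{xy}=\beta_y\sum_iw_x^iK_i(x,y)/A_x^i.\tag{2}$$

**Assumption 1** For all $i,x,y$, we have $K_i(x,y)/\sigma_y\le K_i(x,x)/\sigma_x$.

With a common noise variance, this covers Epanechnikov, Gaussian, uniform and hierarchical kernels, for all bandwidths and in every dimension. It is unrelated to the independence assumption in [1], which we do not need.

## 4 Measurement decision

Consider measuring $y$. A bar denotes a quantity recomputed with $\beta_y+1/\lambda_y$ in place of $\beta_y$, holding the biases $\nu$ fixed. With $\gamma_x^i=K_i(x,y)/(\lambda_y\bar A_x^i)$, set

$$a_x(y)=\sum_i\bar w_x^i\big[(1-\gamma_x^i)\mu_x^i+\gamma_x^i\hat\mu_y\big],\qquad b_x(y)=\sqrt{\lambda_y+1/P_y}\,\sum_i\bar w_x^i\gamma_x^i .$$

KGNP measures a maximizer of

$$v_y=\mathbb E\max_x\big(a_x(y)+b_x(y)Z\big)-\max_xa_x(y),\qquad Z\sim\mathcal N(0,1).$$

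This is the value computed by the final formula of [1, Sect. 4.2] and analyzed in its Theorem 1. Ties may be broken arbitrarily. In Sect. 5, any finite initial design may precede the policy.

Let $\Gamma(d,b)=\mathbb E(bZ-d)^+$, and let $s$ maximize $a_x(y)$. Subtracting the line $s$ inside the expectation gives

$$\max_z\Gamma_z\le v_y\le\sum_{z\ne s}\Gamma_z,\qquad \Gamma_z=\Gamma\big(a_s(y)-a_z(y),\,|b_z(y)-b_s(y)|\big).\tag{3}$$

By the usual normal tail estimates, $\log\Gamma(d,b)\sim-d^2/(2b^2)$ as $b\downarrow0$, uniformly for $d$ in compact subsets of $(0,\infty)$.

## 5 Convergence results

**Theorem 1** *Under the KGNP policy, the following hold almost surely.*

*(a) If Assumption 1 holds, or if $M\le4$, then*

$$\liminf_{n\to\infty}N_x^n/n>0\quad\text{for every }x\in\mathcal X.$$

*(b) In all cases, $\liminf_n(N_x^n+N_{x'}^n)/n>0$ for every pair $x\ne x'$, unless $\theta_x^0=\theta_{x'}^0$ and neither alternative is ever measured.*

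*Proof* Lemmas 1–6 are in Sect. 9.2. Fix a path on which Lemma 1 holds. By Lemma 3, the limits $\theta_x^\infty$ have a unique maximizer and a unique minimizer, which we label $1$ and $M$. Define

$$\Delta_x=\theta_1^\infty-\theta_x^\infty,\qquad L=\sigma_M\Delta_M\beta_M,\qquad S(y)=L\max_{z\ne1}\frac{|b_z(y)-b_1(y)|}{\Delta_z}.\tag{4}$$

Lemma 3 shows that the policy maximizes the *score* $S$ up to a factor $1-o(1)$, that $S(M)\to1$, and that $\beta_1^n,\beta_M^n\ge cn$.

*Step 1: the fluid limit.* Suppose that some alternative's share tends to zero along a subsequence. From now on $n$ runs through this subsequence and $m$ denotes time. By the Arzelà–Ascoli theorem, we may assume that $\beta^{\lfloor tn\rfloor}/n\to B(t)$ uniformly on $[0,1]$. The limit is continuous and nondecreasing, and $\sum_y\lambda_yB_y(t)=t$.

The set $H=\{y:B_y(t)>0\}$ is constant on some interval $(0,t_1)$, and $\{1,M\}\subseteq H\ne\mathcal X$. Call its members *heavy* and the other alternatives *light*. For $t\in(0,t_1)$, put

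$$u(t)=\frac{(B_y(t))_{y\in H}}{\sigma_M\Delta_MB_M(t)}.$$

Dot products below are taken over $H$.

*Step 2: balanced vectors.* For $u\in(0,\infty)^H$, let

$$r_y=\sigma_yu_y\Delta_y,\qquad G=\{y\in H:r_y=1\},\qquad R=H\setminus(G\cup\{1\}).$$

Call a row $K=K_i(z,\cdot)|_H$ *resonant* for $z$ if $K\ne0$ and

$$\sum_{y\in H}K(y)u_y(\Delta_y-\Delta_z)=0.\tag{5}$$

Call $u$ *balanced* if $M\in G$ and each $z\in R\cup H^c$ has a resonant row that is not supported on $\{z\}$. Choose such a row, set its $z$th entry to zero if $z\in H$, and call the result $\kappa_z$. Put $q_z(y)=\kappa_z(y)u_y/(\kappa_z\cdot u)$. We also set $q_z=0$ for $z\in G$, and $r_z=0$ for light $z$.

As $m/n\to t$, a kernel that is not resonant at $u(t)$ has $\tau_z^i=o(n)$. Indeed, either its row vanishes on $H$ and $\tau_z^i\le CA_z^i=o(n)$, or its bias has a nonzero limit. On the other hand, $P_z\ge cn$ for heavy $z$. By Lemma 3(d), this also holds for light $z$ whenever a heavy alternative is measured. In these cases only resonant kernels retain weight.

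Let $E$ be the support of the measure $dB_M$ in $(0,t_1)$. For $t\in E$, alternative $M$ is measured at some times $m$ with $m/n\to t$, and at these times all scores are at most $1+o(1)$. Each light alternative then has a resonant row. For $z\in R$, Lemma 3(b, c) gives $p_{zz}\le r_z+o(1)$ and $r_z<1$, so $z$ has a resonant row not supported on $\{z\}$. Hence $u(t)$ is balanced.

The set $E$ is nonempty because $B_M(t)\ge ct$. Lemma 4(a) therefore proves part (b).

*Step 3: a window with constant frequencies.* By Lemma 4(b), the continuous function $u$ takes finitely many values on $E$. Since $B_M$ is continuous, $E$ has no isolated points. So there is a nondegenerate interval $T$ with endpoints in $E$ such that $u$ is constant on $E\cap T$.

The endpoints of a gap of $E$ in $T$ would have the same $u$ and the same $B_M$, contradicting $\sum_y\lambda_yB_y(t)=t$. Thus $T\subseteq E$, and $B(t)=t\alpha$ on $T$ for a fixed vector $\alpha$.

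Call a time *calm* if a member of $G$ is measured. The *window* extends from the first to the last calm time in $nT$. It omits only $o(n)$ times of $nT$, so each heavy alternative is measured at least $cn$ times in it. All estimates below are uniform over the window.

*Step 4: scores in the window.* For heavy $y$, Lemma 3(b) gives

$$S(y)=\max_{z\ne1}S_z(y)+o(1),\qquad S_z(y)=\frac{|p_{zy}-1_{\{y=1\}}|}{\sigma_yu_y\Delta_z}.$$

We say that $y$ is measured *through* $z$ if $z$ attains this maximum when $y$ is measured. In that case $S_z(y)\ge\max_{y'}S(y')-o(1)\ge1-o(1)$. Members of $G$ have score at most $1+o(1)$, so at calm times all scores are at most $1+o(1)$.

Put $\eta_z=1-p_{zz}$ for $z\in R$, and $\eta_z=1-r_z$ for $z\in G\cup H^c$. Lemma 4(c) gives

$$p_{zy}=(1-\eta_z)1_{\{y=z\}}+\eta_zq_z(y)+o(1),\qquad y\in H.\tag{6}$$

For light $z$, this is asserted only when a heavy alternative is measured. Define the nonincreasing functions

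$$g_z(\eta)=\frac{1-\eta q_z(1)}{\sigma_1u_1\Delta_z}\quad(z\ne1),\qquad f_z(\eta)=\frac{1-\eta}{r_z},\quad J_z=\max(f_z,g_z)\quad(z\in R).$$

Then $S_z(1)=g_z(\eta_z)+o(1)$, and $S_z(z)=f_z(\eta_z)$ for $z\in R$.

We claim that, for large $n$, each $y\in R$ is measured only through itself. Consider $z\ne y$.

- If $z\in G$, then $S_z(y)=o(1)$.
- If $z$ is light, then $S_z(y)$ tends to the constant $q_z(y)/(\sigma_yu_y\Delta_z)$. Calm times show that this constant is at most 1, and Lemma 4(d) shows that it is not 1.
- If $z\in R$, then $M\ge5$, so Assumption 1 holds. By (2), $p_{zy}/(\sigma_y\beta_y)\le(p_{zz}-w_z^0)/(\sigma_z\beta_z)$. Since $w_z^0=\beta_z/P_z\ge c$, we get $S_z(y)\le S_z(z)-c$.

In each case $y$ cannot be measured through $z$, which proves the claim. Using it, Lemma 6 shows that $J_z(\eta_z)\le1+o(1)$ for all $z\in R$, outside a set of $o(n)$ times. We discard those times.

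*Step 5: the extra equation.* At some remaining time, alternative 1 is measured through some $z$. We may take $z$ fixed along a subsequence. We show that

$$g_z(1-r_z)=1.\tag{7}$$

If $z\in G\cup H^c$, this measurement gives "$\ge$", and calm times give "$\le$".

Let $z\in R$. At this measurement $g_z(\eta_z)\ge1-o(1)$. Also $f_z(\eta_z)\le1+o(1)$, that is, $\eta_z\ge1-r_z-o(1)$. Monotonicity gives $g_z(1-r_z)\ge1$. At another remaining time, $z$ is measured through itself. There $f_z(\eta_z)\to1$ and $g_z(\eta_z)\le1+o(1)$, so $g_z(1-r_z)\le1$.

Equation (7) contradicts Lemma 4(d). This proves part (a). □

**Corollary 1** *Under the conditions of Theorem 1(a), almost surely*

$$\max_x|\hat\mu_x^n-\mu_x|=O\big(\sqrt{\log\log n/n}\big),$$

*and $x^*=\arg\max_x\hat\mu_x^n$ is the best alternative for all large $n$.*

*Proof* Combine Theorem 1, (1) and the law of the iterated logarithm. □

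We also obtain the running time of a stopping rule of the kind proposed in [1, Corollary 2]. Here $\Phi$ is the standard normal distribution function.

**Corollary 2** *Under the same conditions, the first time at which*

$$\sum_{x\ne x^*}\Phi\Big(-\frac{\hat\mu_{x^*}-\hat\mu_x}{\sqrt{1/P_{x^*}+1/P_x}}\Big)\le\delta$$

*is almost surely $\Theta(\log(1/\delta))$ as $\delta\downarrow0$.*

*Proof* By Theorem 1 and Lemma 2, $cn\le P_x^n\le Cn$ for $n\ge1$. The gaps converge to positive limits. The sum is therefore $\exp(-\Theta(n))$, and it is positive at every time. □

## 6 A slowly converging example

The time after which the linear bound takes effect can have a heavy tail. Take three alternatives with $\beta^0=(1,1,1)$, $\lambda=(1,1,\Lambda)$ and $\theta^0=(3h+7,0,0)$, and let $\mu\sim\mathcal N(\theta^0,I)$. Let $K_1(x,y)$ indicate that $x$ and $y$ lie in the same cell of the partition $\{1\},\{2,3\}$, and let $K_2\equiv1$. Both Theorem 1(a) and the support condition of [1] apply.

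**Proposition 1** *For each $\epsilon>0$, there are $h,\Lambda,c>0$ such that, for all $n\ge1$, KGNP satisfies*

$$\mathbb P(N_3^n=0)\ge cn^{-1/2-\epsilon},\qquad \mathbb E\big[\max_x\mu_x-\mu_{x^*}\big]\ge cn^{-1/2-\epsilon}.$$

For $\epsilon\le1/2$, alternative 3 thus receives a positive share almost surely, although the wait for its first measurement has infinite mean.

## 7 Extension of the main algorithm

The estimate $\nu_x^i$ ignores the uncertainty in $\theta_x$. Accounting for any fixed fraction of it removes the need for Assumption 1.

**Proposition 2** *Fix $\epsilon>0$ and replace $\nu_x^i$ by $(\mu_x^i-\theta_x)^2+\epsilon/\beta_x$ for $i\ge1$. Then, for all nonnegative kernels and all variances, $\liminf_nN_x^n/n>0$ almost surely for every $x$.*

*Proof* The change only decreases $\tau_x^i$ for $i\ge1$, and the proofs of (1) and Lemmas 1–3 are unaffected. Now $P_x\le(1+k/\epsilon)\beta_x$, so Lemma 3(d) applies to every $x$. □

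## 8 Conclusion

Under Assumption 1, KGNP samples every alternative at a linear rate, whatever the supports of its kernels. This gives almost sure rates for estimation and stopping, although the expected opportunity cost may decay only polynomially.

For $M\ge5$ without Assumption 1, we have not decided whether one alternative can be neglected. Because of the gap noted in Sect. 1, we regard even infinite sampling as open in that case. We also leave open whether the sampling frequencies converge, and we do not treat signed weights such as those of local linear regression.

## 9 Proofs

### 9.1 Proof of Proposition 1

Consider the event on which $|\mu_1-\theta_1^0|\le1$, $|\mu_2|\le n^{-1/2}$, $\mu_3\ge\theta_1^0+2$, and

$$\Big|\sum_{j\le m}\varepsilon_{y,j}\Big|\le h\sqrt m\qquad(m\le n,\ y=1,2).$$

The last condition holds if the partial sums within each block $[2^s,2^{s+1})$ are at most $2^{s/2}h/4$ in absolute value. By independence and Kolmogorov's inequality, the event has probability at least $cn^{-1/2}(1-16/h^2)^{2+2\log_2n}$. For large $h$, this is at least $cn^{-1/2-\epsilon}$. Below, constants depend only on $h$.

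On this event, suppose that alternative 3 is still unmeasured at a time $m\le n$. Then

$$|\theta_2|\le(h+1)/\sqrt{\beta_2},\qquad 2h+6\le\theta_1\le4h+8,\qquad\theta_3=0.$$

*The value of measuring 3.* We have $\nu_3^1\le\theta_2^2$, so $\bar P_3\ge\bar\tau_3^1\ge c\beta_2$. Each kernel with $i\ge1$ and $K_i(z,3)>0$ has $\bar A_z^i\ge\beta_2$. Hence $b_z(3)\le C/(\sqrt\Lambda\beta_2)$ for all $z$.

The barred version of (1) gives $|a_z(3)-\theta_z|\le\sqrt2+C/\Lambda$. For large $\Lambda$, the first intercept therefore leads by at least 1, and (3) gives $v_3\le\exp(-c\Lambda\beta_2^2)$.

*The value of measuring 2.* With $\bar A=\beta_1+\beta_2+2$,

$$b_2(2)-b_1(2)\ge\bar w_2^0\Big(\frac1{\beta_2+1}-\frac1{\bar A}\Big)+\frac{\bar w_1^0}{\bar A}.$$

If $\beta_1\ge\beta_2$, the $K_2$ average exceeds $\theta_2$ by at least 1, so $\bar w_2^0\ge1/3$. Otherwise this average is at least 1 below $\theta_1$, so $\bar w_1^0\ge1/3$. In either case the right side is at least $1/(12\beta_2)$. The intercepts are bounded, so (3) gives $v_2\ge\exp(-C\beta_2^2)$.

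For large $\Lambda$ we have $v_3<v_2$, and by induction $N_3^n=0$. By (1), alternative 1 is selected at time $n$, at a cost of at least 1. □

### 9.2 Proofs of Lemmas

Let $\mathbb F$ be the countable field generated over $\mathbb Q$ by the kernel entries, the $\sigma_x$ and the $\theta_x^0$. Write $\theta_{x,j}$ for the base estimate after $j$ measurements of $x$.

**Lemma 1** *Almost surely, the following hold.*

*(a) For all $x$ and $N$, and all disjoint nonempty intervals $I_1,\dots,I_Q\subseteq\{1,\dots,N\}$ of total length $\ell$,*

$$\sum_{s\le Q}\Big|\sum_{j\in I_s}\varepsilon_{x,j}\Big|\le C\sqrt{\ell Q\log(eN/Q)}.$$

*(b) If $N_0\ge Q$, the absolute increments of $j\mapsto\theta_{x,j}$ over at most $Q$ nonoverlapping intervals in $[N_0,\infty)$ sum to at most $C(Q/N_0)^{1/3}$.*

*(c) The limits $\theta_x^\infty$ exist, and equal $\mu_x$ if $x$ is measured infinitely often. The limits of the alternatives measured at least once are algebraically independent over $\mathbb F$.*

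*Proof* (a) There are at most $2^Q\binom NQ^2\le\exp(3Q\log(eN/Q))$ choices of intervals and signs. Each signed sum exceeds $\sigma_x\sqrt{12\ell Q\log(eN/Q)}$ with probability at most $\exp(-6Q\log(eN/Q))$. For given $N$ and $Q$, the failure probability is thus at most $N^{-3}$. Sum over $Q\le N$ and apply the Borel–Cantelli lemma.

(b) We have $\theta_{x,j}-\mu_x=(c_0+\sum_{l\le j}\varepsilon_{x,l})/(j+\lambda_x\beta_x^0)$ for a constant $c_0$. Cut the intervals at the points $N=2^sN_0$. By (a), the pieces in $[N,2N]$ contribute at most $C\sqrt{(Q/N)\log(2eN/Q)}\le C(Q/N)^{1/3}$. Now sum over $s$.

(c) The first assertion is the strong law. Put $\theta_{x,\infty}=\mu_x$. For a fixed set of alternatives and fixed counts $1\le j_x\le\infty$, the vector $(\theta_{x,j_x})$ has a density. There are countably many such choices, and countably many nonzero polynomials over $\mathbb F$. □

In particular, the limit at a measured alternative differs from all other limits.

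**Lemma 2** *Uniformly in time, $\tau_x^i\le CA_x^i$, $P_x^n\le C(n+1)$, and*

$$b_x(y)=\big(1+O(1/\beta_y)\big)\frac{p_{xy}}{\sigma_y\beta_y},\qquad b_x(y)\le\frac C{\max(P_x,\beta_y)},$$

$$b_x(x)\ge\frac c{P_x},\qquad |a_x(y)-\theta_x|\le\frac C{\sqrt{P_x}}.$$

*Proof* The product $V_x^iA_x^i$ is at least the smallest positive kernel entry, which gives the first two bounds.

Passing to barred quantities multiplies $A_x^i$ and the numerator of $V_x^i$ by factors in $[1,1+1/(\lambda_y\beta_y)]$. So $\bar\tau/\tau$, $\bar w/w$ and $\sqrt{\lambda_y+1/P_y}/\sigma_y$ are all $1+O(1/\beta_y)$ and bounded away from zero. This gives the formula for $b_x(y)$.

The bounds on $b$ follow from $p_{xy}\le1$, from $w_x^i/A_x^i\le C/P_x$, and from the term $i=0$. Finally, the base estimates are bounded, so (1) gives $|a_x(y)-\theta_x|\le C/\sqrt{P_x}+Cb_x(y)$. □

**Lemma 3** *(a) $P_x^n\to\infty$ for all $x$. The largest and the smallest of the limits $\theta_x^\infty$ are each attained at a single alternative, which is measured infinitely often.*

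*(b) In the notation (4), $S(x^n)\ge(1-o(1))\max_yS(y)$ and $S(M)\to1$. If $y$ is measured infinitely often, then*

$$\frac{\sigma_y\beta_y}LS(y)=\max_{z\ne1}\frac{|p_{zy}-1_{\{y=1\}}|}{\Delta_z}+o(1).$$

*For $y\ne1$, this is at most $1/\Delta_y+o(1)$.*

*(c) $\limsup_n\sigma_y\Delta_y\beta_y/L\le1$ for all $y$.*

*(d) For large $n$, $\min_xP_x^n\ge c\beta_{x^n}^n$. Any $x$ with $P_x^n=O(\beta_x^n)$ satisfies $\beta_x^n\ge cn$. This includes $x=1$ and $x=M$.*

*Proof* (a) Since $\beta_{x^n}^n\to\infty$, Lemma 2 gives $\max_yv_y\le C/\beta_{x^n}^n\to0$. Suppose $P_x$ is bounded along a subsequence, and let $y$ be measured infinitely often. Then $b_x(x)-b_y(x)\ge c$ eventually along that subsequence. By (3), $v_x\ge c$, a contradiction.

If $x$ is measured finitely often, some $\tau_x^i$ therefore diverges along a subsequence. There $A_x^i\to\infty$ and $\mu_x^i-\theta_x\to0$. Thus $\theta_x^\infty$ lies in the convex hull of the values measured infinitely often. By Lemma 1(c), these values are distinct and it equals none of them. This proves (a).

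(b) By Lemma 2, $a_z(y)\to\theta_z^\infty$ and all slopes tend to zero. So (3) gives $\log v_y\sim-L^2/(2S(y)^2)$, with $v_y=0$ when $S(y)=0$. This proves the first claim.

By (1), $\sum_yp_{zy}\Delta_y\to\Delta_z$. Hence $p_{11}\to1$, $p_{MM}\to1$ and $p_{zy}\Delta_y\le\Delta_z+o(1)$. Lemma 2 now gives the other claims.

(c) When $y\ne1$ is measured, $S(y)\ge1-o(1)$, so the ratio is at most $1+o(1)$ by (b). Between measurements of $y$ the ratio does not increase, and $L\to\infty$.

(d) Let $y=x^n$. Then $S(y)/L\le C/\beta_y$, so the same bound holds for every $S(x)/L$. Therefore

$$c/P_x\le b_x(x)\le b_y(x)+C/\beta_y\le C/\beta_y.$$

If $P_x=O(\beta_x)$, apply this at the latest measurement of the most measured alternative, and use the monotonicity of $\beta_x$. For $x\in\{1,M\}$, we have $1-o(1)=p_{xx}\le C\beta_x/P_x$. □

**Lemma 4** *Let $H$ be as in Step 1, let $u$ be balanced, and let $e_y$ denote the unit vectors of $\mathbb R^H$.*

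*(a) If there are several light alternatives, none of them is ever measured and their prior means agree.*

*(b) There are finitely many balanced vectors. For every light $x$, the matrix $\big(\kappa_z(y)(\Delta_z-\Delta_y)\big)$ with rows $z\in R\cup\{x\}$ and columns $y\in R\cup\{1\}$ is invertible.*

*(c) The span $W_z$ of the resonant rows of $z$ has basis $\{e_z\}$ if $z\in G$, basis $\{e_z,\kappa_z\}$ if $z\in R$, and basis $\{\kappa_z\}$ if $z$ is light.*

*(d) For light $z$ and $y\in R$, $q_z(y)\ne\sigma_yu_y\Delta_z$. For every $z\ne1$,*

$$\sigma_1u_1\Delta_z\ne1-(1-r_z)q_z(1).$$

*Proof* Fix $G$ and the rows $\kappa_z$. The gaps solve

$$\Delta_1=0,\qquad\Delta_y=\frac1{\sigma_yu_y}\quad(y\in G),\qquad\Delta_z=\sum_{y\in H}q_z(y)\Delta_y\quad(z\in R\cup H^c).\tag{8}$$

By (5) and the distinctness of the limits, $\kappa_z$ has a positive entry at a gap smaller than $\Delta_z$ and at a larger one. Following smaller gaps, the Markov chain $q$ reaches $G\cup\{1\}$. So (8) has a unique solution $\tilde\Delta(u')$ for every positive vector $u'$ in place of $u$. This solution is rational over $\mathbb F$, homogeneous of degree $-1$, and lies between $0$ and $\max_{y\in G}1/(\sigma_yu_y')$.

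Fix a light $x$. By Lemma 1(c), the $|H|$ numbers $\Delta_z$, $z\in(H\setminus\{1\})\cup\{x\}$, are algebraically independent over $\mathbb F$. This remains true if $x$ is never measured, since then $\theta_x^\infty\in\mathbb F$ and these numbers generate all $\mu_y$, $y\in H$. They lie in $\mathbb F(u)$, which has $|H|$ generators. Comparing transcendence degrees gives two facts:

- The coordinates of $u$ are algebraically independent. So any rational equation over $\mathbb F$ that holds at $u$ is an identity.
- The coordinates of $u$ are algebraic over the countable field $\mathbb F(\Delta)$.

(a) Two light alternatives, at least one of them measured, would give $|H|+1$ independent elements of $\mathbb F(u)$. This is impossible. If neither $x$ nor $x'$ is measured, then $\tilde\Delta_x-\tilde\Delta_{x'}=\theta_{x'}^0-\theta_x^0$ is an identity. By homogeneity, the constant is zero.

(b) The two facts used only the equations $r_y=1$ on $G$ and (5) for the rows $\kappa_z$, $z\in R\cup\{x\}$. Given $\Delta$, these are $|H|$ linear equations in $u$. By the second fact, they have only countably many positive solutions. The system is therefore nonsingular, which gives the invertibility. There are finitely many choices of $G$ and of the rows, hence finitely many balanced vectors.

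(c) Let $F(u')=(u_y'\tilde\Delta_y(u'))_{y\in H}$, and let $F'$ be its Jacobian at $u$. For a resonant row $K$ of $z$, equation (5) extends to the identity $K\cdot F(u')=\tilde\Delta_z(u')\,K\cdot u'$. By linearity, this holds for all $K\in W_z$. Differentiating gives

$$KF'=\Delta_zK\qquad\text{whenever }K\in W_z\text{ and }K\cdot u=0.$$

Each $z\in R$ thus supplies a left eigenvector with eigenvalue $\Delta_z$, because $e_z,\kappa_z\in W_z$. These eigenvalues are distinct and nonzero. For $y\in G\cup\{1\}$, the function $F_y$ is constant, so $e_yF'=0$.

We have found $|H|$ independent eigenvectors. So there is no further eigenvalue, and no eigenspace is larger. For $z\in G\cup H^c$, the gap $\Delta_z$ is not among these eigenvalues. This proves (c). It also shows that every left null vector of $F'$ vanishes on $R$.

(d) Equality in the first statement would give $\kappa_z(y)>0$ and the identity $\kappa_z\cdot F\equiv\kappa_z(y)/\sigma_y$. Then $\kappa_z$ would be a left null vector of $F'$ that does not vanish on $R$.

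Equality in the second statement would also be an identity. Let $u_1'\downarrow0$ with the other coordinates fixed. The gaps and $r_z$ stay bounded. Also $q_z(1)\to0$, because either $q_z=0$ or $\kappa_z$ has a positive entry outside $\{1\}$. The left side tends to 0 and the right side to 1, a contradiction. □

The last two lemmas concern the window of Step 3, and we first set up notation for them. Fix a light $x$. By Lemma 4(a), no other light alternative is ever measured. Put

$$D_z=\sum_{y\in H}\kappa_z(y)\beta_y(\theta_y-\theta_z)\quad(z\in R\cup\{x\}),\qquad\Xi_z=\beta_x(\theta_x-\theta_z)\quad(z\in R).$$

By Lemma 4(c), a resonant kernel $i$ at $z\in R$ has row $c_i\kappa_z+K_i(z,z)e_z$ with $c_i\ge0$. With $c_i'=K_i(z,x)$,

$$A_z^i(\mu_z^i-\theta_z)=c_iD_z+c_i'\Xi_z+O(1).\tag{9}$$

At a calm time, $\eta_z\ge1-r_z-o(1)$. So some resonant kernel with $c_i>0$ has $\tau_z^i\ge cn$, and hence $\nu_z^i=O(1/n)$. Choose one at each calm time and put $\omega_z=c_i'/c_i$. The same reasoning applies to $x$ whenever $P_x\ge cn$. Thus

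$$\begin{aligned}D_z+\omega_z\Xi_z&=O(\sqrt n)&&\text{at calm times},\\ D_x&=O(\sqrt n)&&\text{when a heavy alternative is measured}.\end{aligned}\tag{10}$$

Let $\delta$ now denote the increment over a time interval of length $\ell$. Lemma 1(a) gives $\delta(\beta_y\theta_y)=\mu_y\delta\beta_y+O(\sqrt{\ell\log n})$. Hence, with $\beta$ evaluated at the end of the interval,

$$\delta D_z=\sum_{y\in H}\kappa_z(y)(\Delta_z-\Delta_y)\delta\beta_y-(\kappa_z\cdot\beta)\,\delta\theta_z+o(\ell)+O(\sqrt{\ell\log n}).\tag{11}$$

For $z\in R$, we have $n|\delta\theta_z|=o(\ell)+O(\sqrt{\ell\log n})$, so the second term is absorbed in the errors. In particular, $\delta D_z$ and $\delta\Xi_z$ are $O(\ell+\log n)$.

Lemma 1(a) also gives $\sum_{j\le N}|\varepsilon_{y,j}|\le CN$. For $z\in R$, the total variation of $\theta_z$ over the window is therefore $O(1)$, and that of $\Xi_z$ is $O(\max\beta_x)=o(n)$.

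A *run* is the interval from one calm time to the next.

**Lemma 5** *Any family of $o(\sqrt n)$ runs has total length $o(n)$.*

*Proof* Let the family $\mathcal Q$ have $Q\ge1$ members, and choose $\ell_1$ with $\sqrt n\ll\ell_1\ll n/Q$. Call a run *early* if $\beta_x\le\ell_1$ at its end, and *late* if $\beta_x>\ell_1$ at its start. At most one run is neither.

Suppose some $\omega_z$ changes across a late run. There $|\Xi_z|\ge c\ell_1$, and $\omega_z$ takes finitely many values. So (10) and the increment bounds force the run to have length at least $c\ell_1$. There are $o(\sqrt n)$ such runs. Add them to $\mathcal Q$, and let $Q'=o(\sqrt n)$ be its new size.

We first claim that $\sum_{\mathcal Q}\delta(\omega_z\Xi_z)=o(n)$ for $z\in R$. The early runs contribute $O(Q\ell_1)$, and the intermediate run contributes $o(n)$. The sum over all late runs telescopes to $o(n)$. On late runs outside $\mathcal Q$, $\omega_z$ is unchanged, so they contribute at most a constant times the total variation of $\Xi_z$. This proves the claim. By (10),

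$$\sum_{\mathcal Q}\delta D_z=o(n)\qquad(z\in R\cup\{x\}).$$

Next we show that $\sum_{\mathcal Q}|\delta\theta_x|=o(1)$. Consider a maximal string of consecutive measurements of $x$. By (10), just before and just after the string, $\theta_x$ is within $O(n^{-1/2})$ of the average of the heavy estimates with weights $\kappa_z(y)\beta_y$. Only one heavy observation intervenes, so $\theta_x$ changes by $O(n^{-1/2})$ across the string.

Choose $N_0$ with $Q'\ll N_0\ll\sqrt n$. Runs ending with $N_x\le N_0$ contribute $O(N_0/\sqrt n)$ in total. By Lemma 1(b), members of $\mathcal Q$ starting with $N_x\ge N_0$ contribute $O((Q'/N_0)^{1/3})$. At most one run remains, and it contributes $o(1)$ because $\theta_x^m$ converges.

Now sum (11) over $\mathcal Q$. By the Cauchy–Schwarz inequality, the noise terms total $O(\sqrt{Q'n\log n})=o(n)$. With $Y_y=\sum_{\mathcal Q}\delta\beta_y$, we obtain

$$\sum_{y\in H}\kappa_z(y)(\Delta_z-\Delta_y)Y_y=o(n)\qquad(z\in R\cup\{x\}).$$

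Each run contains one measurement from $G$, so $Y_y=o(n)$ for $y\in G$. Lemma 4(b) then gives $Y_y=o(n)$ on $R\cup\{1\}$. Light measurements also number $o(n)$. □

**Lemma 6** *Under the conditions of Theorem 1(a), for each $z\in R$ and $\epsilon>0$, the window contains only $o(n)$ times with $J_z(\eta_z)>1+\epsilon$.*

*Proof* We use induction from the worst member of $R$ upward. Assume the statement for all $y\in R$ with $\Delta_y>\Delta_z$. We may take $1+\epsilon<1/r_z$.

Put $d=D_z/\sqrt n$, $\xi=\Xi_z/\sqrt n$ and $t=m/n$. By (9), a resonant kernel $i$ with row $K$ satisfies

$$\frac{\tau_z^i}n=U_i(d,\xi,t)+o(1),\qquad U_i=\frac{t^2(K\cdot\alpha)^2}{t\sum_yK(y)^2\alpha_y+(c_id+c_i'\xi)^2}.$$

Let $\chi_i=c_i(\kappa_z\cdot\alpha)/(K\cdot\alpha)$. Then $\eta_z=\tilde\eta(d,\xi,t)+o(1)$, where $\tilde\eta=\sum_i\chi_iU_i/\sum_iU_i$ and the sums run over resonant kernels. Since $U_0=t\alpha_z\ge c$, the function $\tilde\eta$ is Lipschitz on $\mathbb R^2\times T$, and

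$$\tilde\eta\le C\sum_{i:c_i>0}\frac1{1+(c_id+c_i'\xi)^2}.\tag{12}$$

Choose a Lipschitz function $\psi\ge0$ with integral 1, supported on $[1+\epsilon/2,1+3\epsilon/4]$. Put

$$\varphi=\psi(J_z(\tilde\eta)),\qquad\Pi(d,\xi,t)=\int_{-\infty}^d\varphi(s,\xi,t)\,ds.$$

Where $\varphi>0$, we have $\tilde\eta\ge1-r_z(1+\epsilon)>0$. By (12), the support of $\varphi(\cdot,\xi,t)$ has uniformly bounded measure. So $\Pi$ is bounded and Lipschitz, and $\partial_d\Pi=\varphi$ is Lipschitz.

Cut the window into blocks of length $\lceil n^{1/4}\rceil$, the last possibly shorter. Within a block, $d$, $\xi$ and $t$ vary by $O(n^{-1/4})$. With $\varphi$ evaluated at the start of the block,

$$\delta\Pi=\varphi\,\delta d+O(n^{-1/2}+|\delta\xi|+\delta t).$$

Sum over the blocks and multiply by $\sqrt n$. Since $\Xi_z$ has total variation $o(n)$, we get $\sum_{\rm blocks}\varphi\,\delta D_z=o(n)$.

Let $\zeta(y)=\kappa_z(y)(\Delta_z-\Delta_y)/\lambda_y$ for heavy $y$, and $\zeta(y)=0$ for light $y$. The errors in (11) total $o(n)$ over the blocks, as does the effect of replacing $\varphi$ by its current value $\varphi^m$. Hence

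$$\sum_m\varphi^m\zeta(x^m)=o(n).\tag{13}$$

Consider a negative term of (13), and put $y=x^m$. Then $y$ is heavy and $\Delta_y>\Delta_z$. Since $\varphi^m>0$, the largest score is at least $1+\epsilon/2-o(1)$, so $y\notin G$. Thus $y\in R$, and by Step 4 it is measured through itself. This gives $J_y(\eta_y)>1+\epsilon/4$.

By the induction hypothesis, there are only $o(n)$ negative terms. So (13) yields $\sum_m\varphi^m|\zeta(x^m)|=o(n)$, and by (11),

$$\sum_{\rm blocks}\varphi\,|\delta d|=o(\sqrt n).$$

Finally, let $\Psi=\int_0^{J_z(\tilde\eta)}\psi(s)\,ds$. Along the block endpoints, its total variation is at most

$$C\sum_{\rm blocks}\big(\varphi|\delta d|+|\delta\xi|+\delta t+n^{-1/2}\big)=o(\sqrt n).$$

For large $n$, $\Psi=0$ at calm times, and $\Psi=1$ at times with $J_z(\eta_z)>1+\epsilon$. Both statements remain true after rounding times down to block endpoints. Hence only $o(\sqrt n)$ runs contain a time of the second kind. By Lemma 5, their total length is $o(n)$. □
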